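\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lc}{\lambda_{\mathrm c}}
\newcommand{\uxi}{\underline{\xi}}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

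\title{Locality Across the Computational Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How far must information travel when one samples near a computational phase
transition? We answer this for the hard-core model on $n$-vertex graphs of
fixed maximum degree $d\ge3$ at fugacity $(1+\delta)\lc(d)$, where $|\delta|$ is
at most a small constant and may depend on $n$. Up to logarithmic factors, the
worst-case distance is
\[
 |\delta|^{-1/2}\ \text{ if }\delta<-n^{-1/2},\qquad
 n^{1/4}\ \text{ if }|\delta|\le n^{-1/2},\qquad
 n\delta^{3/2}\ \text{ if }\delta>n^{-1/2}.
\]
We construct bipartite graphs in which two regions this far apart carry almost
the same unbiased bit. We also prove that, on every graph, regions farther apart
are almost independent. The same expressions give the round complexity of
sampling in the LOCAL model, up to logarithmic factors.

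Ju, Liu, and Yin recently determined the window in which Glauber dynamics mixes
in polynomial time, but their obstruction for other chains does not reach the
critical point. Our example shows that at criticality every LOCAL sampler needs
$\Omega(n^{1/4})$ rounds, where the previous bound was $\Omega(\log n)$. Every
random-scan chain that reads and writes within bounded distance needs
$\Omega(n^{5/4})$ steps there, reversible or not. At small fixed $\delta>0$ we
obtain $\Omega(n/\log n)$ rounds. The example also yields two graphs whose
independence polynomials agree to order $\Omega(n^{1/4})$ and differ tenfold at
$\lc(d)$. All lower bounds are unconditional.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

How local can a sampling algorithm remain as its input approaches the boundary
of tractability? We study this question for the hard-core model. On a graph $G$
at fugacity $\lambda>0$, it gives an independent set $I$ the probability
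\[
 \mu_{G,\lambda}(I)=\frac{\lambda^{|I|}}{Z_G(\lambda)},\qquad
 Z_G(\lambda)=\sum_{I\text{ independent}}\lambda^{|I|}.
\]
We write $X_v$ for the indicator that $v$ is occupied. For maximum degree
$d\ge3$, the tree-uniqueness threshold is $\lc(d)=(d-1)^{d-1}/(d-2)^d$.
Sampling takes polynomial time below it~\cite{Wei06} and at it~\cite{CCYZ},
and is intractable above it unless
$\mathsf{NP}=\mathsf{RP}$~\cite{Sly10,SS14,GSV16}.

Ju, Liu, and Yin~\cite{JLY} resolved this transition at
$\lambda=(1+\delta)\lc(d)$ with $\delta\ge0$ allowed to vanish. At fixed degree,
the worst-case mixing time of Glauber dynamics is $\exp\{\Theta(n\delta^2)\}$
up to polynomial factors. At $\delta=0$ they bound it between
$\Omega(n^{3/2})$ and $\widetilde O(n^{2+1/(d-2)})$. They also bound more general
chains from below, but only once $n\delta^2$ exceeds a
constant~\cite[Remark~1.5]{JLY}.

This leaves open whether critical slowing down is a defect of Glauber dynamics
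or a feature of local computation. The critical examples in~\cite{CCYZ,JLY} are
random graphs, whose diameter is typically logarithmic. They do not exclude a
nonreversible or distributed procedure that samples in polylogarithmically many
sweeps, as is possible below the threshold~\cite{FY18}.

We exclude such procedures by constructing graphs with polynomially long
correlations at criticality. We then show that no graph has substantially
longer correlations, at any small distance on either side of the threshold.

\subsection{Main results}

Throughout, $d\ge3$ is fixed, graphs are simple with maximum degree at most $d$,
and $\mu=\mu_{G,\lambda}$ with $\lambda=(1+\delta)\lc(d)$. Define
\begin{equation}\label{eq:xi}
 \xi=\xi(n,\delta)=
 \begin{cases}
 |\delta|^{-1/2},&\delta<-n^{-1/2},\\
 n^{1/4},&|\delta|\le n^{-1/2},\\
 n\delta^{3/2},&\delta>n^{-1/2},
 \end{cases}
 \qquad
 \uxi=\begin{cases}\xi,&\delta\le n^{-1/2},\\
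 \xi/\log n,&\delta>n^{-1/2}.\end{cases}
\end{equation}
The function $\xi$ is continuous and nondecreasing in $\delta$.

\head{The range of dependence.}
Our main result is the following example.

\begin{theorem}[Long-range dependence]\label{thm:example}
For every $d\ge3$ and $0<\eps<1$ there are $c,\delta_0,n_0>0$ with the following
property. For $n\ge n_0$ and $|\delta|\le\delta_0$, some $n$-vertex bipartite
graph of maximum degree at most $d$, with sides $V^+,V^-$, contains sets $A,B$
with $\dist(A,B)\ge c\,\uxi$ and
\[
 \mu(M_A>0,\ M_B>0)=\mu(M_A<0,\ M_B<0)\ge\frac{1-\eps}2,
\]
where $M_S=|I\cap S\cap V^+|-|I\cap S\cap V^-|$.
\end{theorem}

The distance is optimal up to a factor $O(\log n)$ for $\delta\le n^{-1/2}$,
and up to $O(\log^2n)$ otherwise.

\begin{theorem}[Independence beyond the scale $\xi$]\label{thm:decay}
For every $d\ge3$ there are $C,\delta_0>0$ with the following property. Let
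$n\ge2$, $-1<\delta\le\delta_0$, and $0<\eps<1$. Let $G$ have at most $n$
vertices and maximum degree at most $d$, and let
$\dist(A,B)\ge C\xi\log(n/\eps)$. Then all events $\mathcal A,\mathcal B$
determined by $X_A,X_B$, respectively, satisfy
\[
 e^{-\eps}\mu(\mathcal A)\mu(\mathcal B)\le\mu(\mathcal A\cap\mathcal B)
 \le e^{\eps}\mu(\mathcal A)\mu(\mathcal B).
\]
\end{theorem}

Below the threshold, contraction of the tree recursion gives a decay length of
order $1/|\delta|$. Theorem~\ref{thm:decay} replaces it by its square root.

\head{Distributed sampling and local chains.}
In the LOCAL model, the vertices have distinct identifiers and private random
bits, and they know $n,d,\delta$. After $r$ rounds, each outputs an arbitrary
function of the graph, identifiers, and random bits within distance $r$.
Local computation is unrestricted. Let $R_d(n,\delta)$ be the least number of
rounds in which one can sample from $\mu$ within total variation (TV) distance
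$1/10$ on all $n$-vertex graphs of maximum degree at most $d$.

In the next three statements, $n\ge n_0(d)$ and $|\delta|\le\delta_0(d)$, and the
positive constants $c,C$ depend only on $d$.

\begin{theorem}[Round complexity]\label{thm:local}
We have
\[
 c\,\uxi\le R_d(n,\delta)\le C\xi\log^3n .
\]
The lower bound persists if every vertex knows the whole graph. It also
persists if, instead, the vertices share their random bits.
\end{theorem}

A \emph{$k$-local chain} stores at each vertex a state from a finite set, which
determines the occupation of that vertex. A step selects a uniformly random
vertex $v$ and redraws the states within distance $k$ of $v$. The new law may
depend on these states, on $v$, and on $G$. Reversibility is not required, and
the states may contain auxiliary memory.

\begin{corollary}[Critical slowing down of local chains]\label{cor:chains}
Fix $k\ge1$. For $|\delta|\le n^{-1/2}$ and sufficiently large $n$, there is an
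$n$-vertex graph of maximum degree at most $d$ on which every $k$-local chain
whose stationary occupation law is $\mu$ has mixing time
$t_{\rm mix}(1/4)=\Omega_{d,k}(n^{5/4})$.
\end{corollary}

\head{Counting from local information.}
Whether $Z_G(\lc)$ can be approximated in deterministic polynomial time is asked
in~\cite{CCYZ,JLY}. The standard deterministic algorithms below the threshold
use only neighborhoods of logarithmic radius~\cite{Wei06}, or only
logarithmically many low-order coefficients of $Z_G$~\cite{PR17}. At criticality
these data do not determine the answer. Call two graphs \emph{$r$-equivalent} if
they have the same multiset of rooted balls of radius $r$, up to isomorphism.

\begin{corollary}[Locality of the partition function]\label{cor:counting}
Consider graphs with at most $n$ vertices and maximum degree at most $d$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For some $r\ge c\,\uxi$ there are $r$-equivalent graphs $G,G'$ that have
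equally many independent sets of each size up to $r$, while
$Z_G(\lambda)\ge10Z_{G'}(\lambda)$.
\item If $r\ge C\xi\log n$, all $r$-equivalent graphs $G,G'$ satisfy
$|\log Z_G(\lambda)-\log Z_{G'}(\lambda)|\le1/n$.
\end{enumerate}
\end{corollary}

Part~(i) limits these two methods. It does not rule out other deterministic
algorithms.

\begin{remark}[The logarithm in $\uxi$]\label{rem:log}
At fixed $\delta\in(0,\delta_0]$, the distance $\Omega(n/\log n)$ in
Theorem~\ref{thm:example} is optimal up to a constant factor when $\eps$ is
small. Indeed, at any fixed fugacity, sets at distance $C_\lambda n/\log n$ are
within TV distance $o(1)$ of being independent. This is proved in
Section~\ref{sec:consequences}.
\end{remark}

\subsection{Related work}

\head{Distributed sampling.}
Feng, Sun, and Yin~\cite{FSY} and Guo, Jerrum, and Liu~\cite{GJL} proved
$\Omega(\log n)$ lower bounds using paths. To our knowledge, no stronger bound
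was known at $\lc$. For every fixed $\lambda>\lc$, \cite{FSY} gives a lower
bound proportional to the diameter by linking phase gadgets; its arXiv version
states this for diameter $\widetilde\Omega(\sqrt n)$. Theorem~\ref{thm:local}
raises the bound to $\Omega(n/\log n)$ for small fixed $\delta>0$. Our passage
from correlation to rounds is the one used in those papers. Feng and
Yin~\cite{FY18} reduced sampling to local inference and obtained $O(\log^3n)$
rounds at fixed $\lambda<\lc$. Our upper bound uses their reduction. Liu, Wang,
Yin, and Zhou~\cite[Theorem~1.6]{LWYZ} show that sampling one critical spin with
error $1/n$ requires $\Omega(\sqrt n)$ probes. That bound concerns the number of
vertices inspected, not their distance.

\head{Near-critical gadgets.}
Symmetric double covers of random matchings were used in~\cite{SS14,CCYZ,JLY}.
We take two facts about their rate function from~\cite{JLY}
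(Lemmas~\ref{lem:entropy} and~\ref{lem:quartic}). The gadgets of~\cite{JLY} have
order $\delta^{-2}$ vertices, so a row of them has length $O(n\delta^2)$, which
is bounded in the window $|\delta|\le n^{-1/2}$. Our layers are much thinner,
and near the window they are too small to have two phases individually.

\head{Finite-size scaling.}
The mechanism behind the exponent $1/4$ is known in physics. Br\'ezin~\cite{Bre82}
and Br\'ezin and Zinn-Justin~\cite{BZ85} predicted, through a reduction to a
quartic oscillator, that a critical lattice cylinder of cross-section $N$ in
high dimension has correlation length $N^{1/3}$. We realize this mechanism
rigorously in bounded-degree graphs at the tree threshold, and we show that it
is extremal.

\head{Self-avoiding walks and correlation decay.}
The squared edge weights in our upper bound come from~\cite{LLY13,SSSY17} and
\cite[Section~5.3]{JLY}. Birthday bounds for non-backtracking walks are due to
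Bencs et al.~\cite{BGJ}, who applied them to critical Ising influences, and to
Dozier~\cite{Doz}. We combine Dozier's bound with a displacement estimate of
Carne--Varopoulos type~\cite{Car85}, proved by the conjugation method of Combes
and Thomas~\cite{CT73}. Correlation lengths can also be bounded through
spectral gaps~\cite{GH16}. We use no estimate of a gap.

\section{Proof outline}

We deduce Theorems~\ref{thm:example} and~\ref{thm:decay} from three statements
proved later. Put $D=d-1$, $\lc=\lc(d)$, and $t=\log(1+\delta)$. Unless marked
otherwise, $c,C$ are positive constants that depend only on $d$ and may change
between occurrences.

\subsection{A tube of thin layers}

\begin{construction}\label{con:tube}
Let $N$ be even and $L\ge1$. Take layers $0,\ldots,L$, each with $N$ labels.
Join consecutive layers by a uniform bijection. Place $d-2$ uniform perfect
matchings inside each interior layer, and $d-1$ inside layers $0$ and $L$. All
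choices are independent. Replace each label $i$ by vertices $i^+,i^-$, replace
each edge $ij$ by $i^+j^-$ and $i^-j^+$, and merge parallel edges.
\end{construction}

The resulting \emph{tube} is bipartite, with $2N(L+1)$ vertices and maximum
degree at most $d$. Its end layers are at distance $L$. The \emph{swap}
$i^+\leftrightarrow i^-$ is an automorphism of every realization. Let $M_i$ be
the number of occupied $+$ vertices in layer $i$ minus the number of occupied
$-$ vertices. The swap negates every $M_i$.

For an event $\mathcal E$ concerning the independent set, put
\[
 \PP(\mathcal E)=\frac{\E[Z_G(\lambda)\,\mu_{G,\lambda}(\mathcal E)]}{\E Z_G(\lambda)},
\]
where $\E$ averages over the tube $G$. Some realization has
$\mu_{G,\lambda}(\mathcal E)\le\PP(\mathcal E)$. Because the swap makes the signs
unbiased in every realization, first moments will suffice.

The relevant scales can be read from a heuristic. A profile $\rho_i=M_i/N$ has
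energy of order $N\sum_i[(\rho_{i+1}-\rho_i)^2-t\rho_i^2+\rho_i^4]$. At $t=0$,
the overall level is of order $(NL)^{-1/4}$, whereas the variation along the tube
is of order $(L/N)^{1/2}$. The sign should therefore persist for
$L\ll N^{1/3}$. At $t>0$, a change of sign is spread over $t^{-1/2}$ layers and
costs $Nt^{3/2}$. The next two propositions, proved in
Section~\ref{sec:sign}, confirm both predictions. In each, $|t|$ is sufficiently
small and $N$ is sufficiently large, in terms of $d$ alone, and
\begin{equation}\label{eq:sigma}
 \sigma=N^{-1/3}+|t|^{1/2}.
\end{equation}

\begin{proposition}[Persistence in the critical window]\label{prop:window}
If $L$ is a positive multiple of $4$ and $\sigma L\le c$, then
$\PP(M_0M_L\le0)\le C\sqrt{\sigma L}$.
\end{proposition}

\begin{proposition}[Cost of a sign change]\label{prop:wall}
If $t>0$, $Nt^{3/2}\ge1$, and $L\ge\lceil t^{-1/2}\rceil$ is even, then
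$\PP(M_0M_L\le0)\le CL^2N^5e^{-cNt^{3/2}}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
It suffices to find $N,L$ with $2N(L+1)\le n$, $L\ge c_\eps\uxi$, and
$\PP(M_0M_L\le0)\le\eps$. We then choose a realization with
$\mu(M_0M_L\le0)\le\eps$, let $A,B$ be its end layers, and add isolated
vertices. The swap makes the two probabilities in the theorem equal.

Put $r=\min\{|\delta|^{-1/2},n^{1/4}\}$, which is large by the choice of
$\delta_0,n_0$. Take an even $N\in[r^3,r^3+2]$, so that $\sigma\le3/r$. Take
$L=4\lfloor c'r\rfloor$ with $c'=c'(d,\eps)$ small. Then $2N(L+1)\le r^4\le n$,
and Proposition~\ref{prop:window} gives the probability bound. If
$\delta\le n^{-1/2}$, then $r=\uxi$. If $\delta>0$ and
$1<n\delta^2\le64C_1\log n$ for a constant $C_1$, then
$r=\xi/(n\delta^2)\ge\uxi/(64C_1)$.

It remains to treat $\delta>0$ with $n\delta^2>64C_1\log n$. Take an even $N$
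between $C_1\delta^{-3/2}\log n$ and twice this number, and put
$L=4\lfloor n/(16N)\rfloor$. Then $n/(16N)\ge2\delta^{-1/2}$. Hence
$L\ge\lceil t^{-1/2}\rceil$, $L\ge\uxi/(16C_1)$, and $2N(L+1)\le n$. Since
$t\ge\delta/2$, Proposition~\ref{prop:wall} bounds the probability by
$Cn^{7-cC_1}$. This is at most $\eps$ when $C_1$ and $n_0$ are large.
\end{proof}

\subsection{Decay on arbitrary graphs}

Correlations are carried by self-avoiding walks. On $m$ vertices, such walks
become rare beyond length $\sqrt m$. Almost all non-backtracking walks of length
$\ell$ move a distance of at most about $\sqrt\ell$. Together these facts give
the following bound, proved in Section~\ref{sec:twopoint}. We write
$\delta_\pm=\max\{\pm\delta,0\}$.

\begin{lemma}[Two-point decay]\label{lem:twopoint}
There is $c_0=c_0(d)\in(0,1/4]$ with the following property. Let $m\ge1$, let $H$
have at most $m$ vertices, and let $-1<\delta\le c_0m^{-1/2}$. Put
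$\gamma=2c_0m^{-1/2}+2\delta_-/5$. For distinct vertices $o,v$,
\[
 |\Cov_{\mu_{H,\lambda}}(X_o,X_v)|\le Cm^2\exp\{-\sqrt\gamma\,\dist_H(o,v)/16\}.
\]
\end{lemma}

Above the window this lemma does not apply to the whole graph. We apply it to a
separating shell with few vertices.

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Take $\delta_0\le c_0$. If $\delta\le c_0n^{-1/2}$, put $m=n$. Otherwise put
$m=(c_0/\delta)^2\in[1,n]$, so that $\gamma=2\delta$. In both cases
$(n/m)\gamma^{-1/2}\le C\xi$. Let $w=\lceil C_1\gamma^{-1/2}\log(n/\eps)\rceil$
with $C_1$ large. By the choice of $C$ in the theorem,
$\dist(A,B)\ge\lceil n/m\rceil w$. Thus, for some $0\le j<\lceil n/m\rceil$, the
shell
\[
 S=\{v:jw<\dist(A,v)<(j+1)w\}
\]
has at most $m$ vertices. It separates $A'=\{v:\dist(A,v)\le jw\}\supseteq A$
from $B'=\{v:\dist(A,v)\ge(j+1)w\}\supseteq B$.

Let $I\subseteq A'$ and $J\subseteq B'$ be independent sets, with neighborhoods
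$P$ and $Q$ in $S$. Write $Z(\cdot)$ for the partition function of an induced
subgraph. The probability $\mu(I,J)$ of seeing $I$ on $A'$ and $J$ on $B'$ is
proportional to $\lambda^{|I|+|J|}Z(S\setminus(P\cup Q))$. Delete the vertices of
$P$ and of $Q$ one at a time. This double telescoping gives
\[
 \frac{Z(S\setminus(P\cup Q))\,Z(S)}{Z(S\setminus P)\,Z(S\setminus Q)}
 =\prod_{o\in P,\,v\in Q}
 \frac{\mu_{H_{ov}}(X_o=X_v=0)}{\mu_{H_{ov}}(X_o=0)\,\mu_{H_{ov}}(X_v=0)},
\]
where $H_{ov}$ is $G[S]$ without the predecessors of $o$ in $P$ and of $v$ in
$Q$. Here $\dist(o,v)\ge w-2$, and each vacancy probability is at least
$1/(1+\lambda)$. By Lemma~\ref{lem:twopoint}, each of the at most $n^2$ factors
is $1+O(n^2e^{-\sqrt\gamma w/16})$. For large $C_1$, the product lies between
$e^{-\eps/4}$ and $e^{\eps/4}$.

So $\mu(I,J)$ equals a function of $I$ times a function of $J$, up to a factor
$e^{\pm\eps/4}$. Sum this estimate over $\mathcal A\cap\mathcal B$, over
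$\mathcal A$, over $\mathcal B$, and over all pairs. The two functions cancel
from $\mu(\mathcal A\cap\mathcal B)/(\mu(\mathcal A)\mu(\mathcal B))$, leaving
$e^{\pm\eps}$.
\end{proof}

\section{Preliminaries}

A feasible \emph{pinning} fixes some occupations. Deleting the pinned vertices
and the neighbors of the occupied ones leaves a hard-core model on an induced
subgraph. Theorem~\ref{thm:decay} therefore applies after any pinning.

\subsection{Walks}

We use Weitz's tree in the form given in~\cite[Section~3]{JLY}.

\begin{lemma}[{\cite[Theorem~3.1]{Wei06}}]\label{lem:saw}
For every graph $H$ of maximum degree at most $d$ and every vertex $o$, there is a
finite rooted tree whose nodes are distinct self-avoiding walks from $o$. The
children of a node extend it by one step. The root has at most $d$ children and
other nodes have at most $D$. For any positive vertex fugacities, give each node
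$w$ the fugacity $\lambda_w$ of its endpoint and define $x_w\in(0,1)$ by
\[
 \frac{x_w}{1-x_w}=\lambda_w\prod_{i\text{ child of }w}(1-x_i).
\]
Then the value at the root is the probability that $o$ is occupied.
\end{lemma}

\begin{lemma}[{\cite[Theorem~1.1]{Doz}}]\label{lem:birthday}
For every $d\ge3$ there is $C$ such that, on any simple $d$-regular graph with
$m$ vertices, a random non-backtracking walk with any given first edge and length
greater than $C\sqrt m$ is self-avoiding with probability less than $1/2$.
\end{lemma}

\subsection{Types and their rates}

The \emph{state} of a label $i$ is the pair $a=(a_+,a_-)\in\Omega=\{0,1\}^2$ of
occupations of $i^+,i^-$. Put $|a|=a_++a_-$. States $a,a'$ are \emph{compatible}
across an edge if $a_+a'_-=a_-a'_+=0$. The \emph{type} of a layer is the
empirical law $\alpha$ of its states, and $|\alpha|=\sum_a|a|\alpha(a)$. There are
at most $(N+1)^3$ types.

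Define a law $P_c$ on compatible pairs as follows. The pairs $(a_+,a'_-)$ and
$(a_-,a'_+)$ are independent, and each equals $(0,0),(1,0),(0,1)$ with
probabilities $(d-2)/d,1/d,1/d$. On compatible pairs,
\begin{equation}\label{eq:Pc}
 P_c(a,a')=r(a)r(a'),\qquad r(a)=\tfrac{d-2}{d}(d-2)^{-|a|},\qquad
 \alpha_c(a)=\left(\tfrac Dd\right)^2D^{-|a|},
\end{equation}
where $\alpha_c$ is the common marginal. For laws $\alpha,\beta$ on $\Omega$, put
\begin{gather*}
 F_1(\alpha)=\KL(\alpha\|\alpha_c),\qquad
 F_2(\alpha,\beta)=\min\{\KL(Y\|P_c):Y\text{ has marginals }\alpha,\beta\},\\
 U_t(\alpha)=\tfrac d2F_2(\alpha,\alpha)-DF_1(\alpha)-t|\alpha|.
\end{gather*}
The function $F_2$ is symmetric and lower semicontinuous, with values in
$[0,\infty]$.

\begin{lemma}[{\cite[Corollary~C.8]{JLY}}]\label{lem:entropy}
The function $\Delta(\alpha,\beta)=F_2(\alpha,\beta)-\frac Dd[F_1(\alpha)+F_1(\beta)]$
is nonnegative and vanishes only at $(\alpha_c,\alpha_c)$.
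\end{lemma}

Let $\zeta_\pm=(da_\pm-1)/\sqrt D$, and put
$e_0=(\zeta_+-\zeta_-)/\sqrt2$, $e_1=(\zeta_++\zeta_-)/\sqrt2$, and
$e_2=\zeta_+\zeta_-$. These functions are centered and orthonormal under
$\alpha_c$. The two bits of each pair defining $P_c$ have correlation $-1/D$, so
\begin{equation}\label{eq:corr}
 \E_{P_c}[e_i(a)e_j(a')]=\vartheta_j\one_{i=j},\qquad
 (\vartheta_0,\vartheta_1,\vartheta_2)=(D^{-1},-D^{-1},D^{-2}).
\end{equation}
We identify $\alpha$ with $(\rho,y)\in\mathbb R\times\mathbb R^2$, where
$\rho=\alpha(1,0)-\alpha(0,1)$ and $y_j=\E_\alpha e_j$ for $j=1,2$. Then
$\alpha_c$ is the origin, $\E_\alpha e_0=d\rho/\sqrt{2D}$, and layer $i$ has
$\rho=M_i/N$.

Up to an additive constant, $-2U_t$ is the one-gadget rate of~\cite{JLY}, and
their two stable coordinates are an invertible affine function of $y$. In our
notation their expansion reads as follows.

\begin{lemma}[{\cite[Lemma~7.8 and proof of Proposition~7.9]{JLY}}]\label{lem:quartic}
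The function $U_t$ is analytic near the origin. For small $\rho,t$, the function
$y\mapsto U_t(\rho,y)$ has a unique local minimizer $y_t(\rho)$ near $0$. Both
$y_t(\rho)$ and $V_t(\rho)=U_t(\rho,y_t(\rho))$ are analytic in $(\rho,t)$ and
even in $\rho$, and $y_0(0)=0$. There are $a_1,a_2>0$, depending on $d$, such that
\[
 V_t(\rho)-V_t(0)=-a_1t\rho^2+a_2\rho^4+O(t^2\rho^2+\rho^6).
\]
\end{lemma}

Finally, we use the classical local limit theorem with an exponential tilt;
see~\cite[Lemma~C.2(i)]{JLY}.

\begin{lemma}\label{lem:llt}
Let $S_N$ be a sum of $N$ independent copies of a vector whose support is a
finite subset of $\mathbb Z_{\ge0}^k$ containing $0$ and all unit vectors.
Uniformly for $x$ near the mean with $Nx\in\mathbb Z^k$,
\[
 \Pr(S_N=Nx)=N^{-k/2}g(x)e^{-NF(x)}(1+O(N^{-1/2})).
\]
Here $F(x)$ is the least relative entropy of a law with mean $x$. The functions
$F$ and $g>0$ are analytic near the mean, and the Hessian of $F$ at the mean is
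the inverse covariance matrix.
\end{lemma}

\section{The transfer matrix of a tube}

We write the law of the types under $\PP$ as a product of matrices. We then
approximate one factor with relative precision about $\sigma$, which is what a
tube of length $1/\sigma$ requires.

\subsection{Exact weights}

Let $\pi(\alpha)$ be the probability that $N$ independent samples from $\alpha_c$
have type $\alpha$. Let $p(\alpha,\beta)$ be the probability that the first and
second coordinates of $N$ independent samples from $P_c$ have types $\alpha$ and
$\beta$. Let $q(\alpha)$ be the probability that the $N$ coordinates of $N/2$
independent samples from $P_c$ together have type $\alpha$. Define
\[
 w(\alpha)=\bigl[\pi(\alpha)^{-D}q(\alpha)^{d-2}e^{tN|\alpha|}\bigr]^{1/2},\qquad
 T(\alpha,\beta)=w(\alpha)p(\alpha,\beta)w(\beta),\qquad
 b(\alpha)=w(\alpha)q(\alpha).
\]
The matrix $T$ is symmetric with nonnegative entries.

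\begin{lemma}\label{lem:exact}
Under $\PP$, the probability of the type sequence $(\alpha_0,\ldots,\alpha_L)$ is
proportional to
$b(\alpha_0)T(\alpha_0,\alpha_1)\cdots T(\alpha_{L-1},\alpha_L)b(\alpha_L)$.
\end{lemma}

\begin{proof}
Write $f^{N\alpha}=\prod_af(a)^{N\alpha(a)}$. There are
$\pi(\alpha)/\alpha_c^{N\alpha}$ words of type $\alpha$. By~\eqref{eq:Pc}, there
are $p(\alpha,\beta)/(r^{N\alpha}r^{N\beta})$ coordinatewise compatible pairs of
words of types $\alpha,\beta$. Fix a word in each layer. A uniform bijection
between layers of types $\alpha,\beta$ is then compatible with probability
\[
 \frac{p(\alpha,\beta)}{\pi(\alpha)\pi(\beta)}
 (\alpha_c/r)^{N\alpha}(\alpha_c/r)^{N\beta}.
\]
A uniform perfect matching pairs consecutive labels in a uniform order. Inside a
layer of type $\alpha$, it is therefore compatible with probability
$(q(\alpha)/\pi(\alpha))(\alpha_c/r)^{N\alpha}$.

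Each layer meets $d$ bijections or matchings. Multiply their probabilities by the
number of words and by the fugacity weight. Apart from the factors $p$ and $q$,
a layer contributes
$\pi(\alpha)^{-D}\lambda^{N|\alpha|}(\alpha_c^{D}/r^d)^{N\alpha}$.
By~\eqref{eq:Pc}, $\alpha_c(a)^D/r(a)^d$ is a constant times $\lc^{-|a|}$. The
contribution is thus a constant times $\pi(\alpha)^{-D}e^{tN|\alpha|}$.
\end{proof}

\subsection{The Gaussian approximation}

Let $\cU=\{|\rho|\le\eta,\ \|y\|_\infty\le\eta\}$. We choose $\eta>0$ small first,
then require $|t|$ to be small, and finally require $N$ to be large. In
particular, $\sigma$ is as small as we wish. By Lemma~\ref{lem:quartic},
\begin{equation}\label{eq:center}
 |y_t(\rho)|\le C(\rho^2+|t|)\le\eta/2,\qquad |y_t'(\rho)|\le C|\rho|
 \qquad(|\rho|\le\eta).
\end{equation}
Put $V_t^*=\min_{|\rho|\le\eta}V_t(\rho)$, and define
\[
 E(\rho)=e^{-N(V_t(\rho)-V_t^*)/2}\le1,\qquad u=\sqrt N\rho,\qquad
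 s=\sqrt N(y-y_t(\rho)).
\]
The coordinate $u$ is defined for all types, and $E,s$ for types in $\cU$.

The values of $u$ have spacing $N^{-1/2}$. At fixed $u$, the values of $s$ lie on
a translate of $N^{-1/2}\mathcal L$, for a fixed lattice
$\mathcal L\subset\mathbb R^2$. Attach to each type in $\cU$ the \emph{cell}
$(u,s)+N^{-1/2}([0,1)\times\mathcal P)$, where $\mathcal P$ is a fundamental
parallelogram of $\mathcal L$. The cells are disjoint and cover a ball of radius
$c\sqrt N$ about the origin of $\mathbb R^3$. They have diameter $O(N^{-1/2})$
and a common volume $\nu$, which is a constant times $N^{-3/2}$. A vector $f$ on
these types corresponds isometrically to the function equal to
$\nu^{-1/2}f(\alpha)$ on the cell of $\alpha$. Under this correspondence, $T$
has kernel $\nu^{-1}T(\alpha,\alpha')$.

For $z=(u,s)$ and $z'=(u',s')$, put $\omega(z,z')=(u-u')^2+|s|^2+|s'|^2$ and
\[
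 Q(z,z')=\frac{k_0}2(u-u')^2+\sum_{j=1,2}
 \left[\frac{h_j}8(s_j+s_j')^2+\frac{h_j+4k_j}8(s_j-s_j')^2\right],
\]
where
\[
 k_0=\frac d{2(d-2)},\qquad k_j=\frac{\vartheta_j}{1-\vartheta_j^2},\qquad
 h_j=\frac{1-D\vartheta_j}{1+\vartheta_j}\qquad(j=1,2).
\]
Here $h_1,h_2,k_2>0$. Although $k_1<0$, we have $h_1+4k_1=2D/d>0$. Hence
$c\omega\le Q\le C\omega$.

For $A,B>0$, completing the square shows that the kernel
$e^{-A(x+x')^2-B(x-x')^2}$ has the eigenfunction $e^{-2\sqrt{AB}x^2}$. We can
therefore choose a constant multiple $\Gamma$ of $e^{-Q}$, and a positive
Gaussian function $\phi$ of unit norm in $L^2(\mathbb R^2)$, such that
\begin{equation}\label{eq:Gamma}
 \Gamma(z,z')=\sqrt{\tfrac{k_0}{2\pi}}\,e^{-k_0(u-u')^2/2}\,\Gamma_1(s,s'),\qquad
 \int\Gamma_1(s,s')\phi(s')\,ds'=\phi(s).
\end{equation}

\begin{lemma}[Gaussian form of the transfer matrix]\label{lem:kernel}
After multiplying $T$ and $b$ by positive scalars, the following holds. For types
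$\alpha,\alpha'\in\cU$ and any points $z,z'$ in their cells,
\begin{gather}
 \left|\frac{T(\alpha,\alpha')}{\nu E(\rho)E(\rho')}-\Gamma(z,z')\right|
 \le C\bigl(\sigma+\min\{|\rho|,|\rho'|\}\bigr)e^{-c\omega(z,z')},\label{eq:kernel}\\
 cE(\rho)e^{-C|s|^2}\le\nu^{-1/2}b(\alpha)\le CE(\rho)e^{-c|s|^2}.\label{eq:b}
\end{gather}
All other entries of $T$ and $b$ are at most $e^{-cN}$.
\end{lemma}

\begin{proof}
\emph{Local rates.}
The state $(0,0)$ is compatible with every state. So Lemma~\ref{lem:llt} applies
to the counts of nonzero states defining $\pi,p,q$, in dimensions $3,6,3$. Their
exponents are $NF_1(\alpha)$, $NF_2(\alpha,\alpha')$, and
$NF_2(\alpha,\alpha)/2$. For $q$ we use that symmetrizing a pair law does not
increase its relative entropy. Put
\[
 K(\alpha,\alpha')=F_2(\alpha,\alpha')-\tfrac12F_2(\alpha,\alpha)
 -\tfrac12F_2(\alpha',\alpha').
\]
For positive analytic functions $g_T,g_b$, and up to factors $1+O(N^{-1/2})$,
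\begin{equation}\label{eq:local}
\begin{aligned}
 T(\alpha,\alpha')&=N^{-3/2}g_T(\alpha,\alpha')\,
 e^{-N[U_t(\alpha)+U_t(\alpha')]/2-NK(\alpha,\alpha')},\\
 b(\alpha)&=N^{-3/4}g_b(\alpha)\,e^{-NU_t(\alpha)/2}.
\end{aligned}
\end{equation}

\emph{Expansion.}
Write $x_j=\E_\alpha e_j$ and $x_j'=\E_{\alpha'}e_j$. By~\eqref{eq:corr}, the
quadratic parts of $F_1$ and $F_2$ at the origin are
\[
 \frac12\sum_{j=0}^2x_j^2\qquad\text{and}\qquad
 \sum_{j=0}^2\frac{x_j^2+x_j'^2-2\vartheta_jx_jx_j'}{2(1-\vartheta_j^2)}.
\]
Thus the $y$-Hessian of $U_t$ at the origin is $\operatorname{diag}(h_1,h_2)$,
and the quadratic part of $K$ is
$\frac{k_0}2(\rho-\rho')^2+\sum_{j=1,2}\frac{k_j}2(y_j-y_j')^2$.

First let $z,z'$ be the coordinates of $\alpha,\alpha'$ themselves. Put
$\beta=|\rho|+|\rho'|+|y|+|y'|+|t|$. Taylor expansion about $y_t(\rho)$ gives
\begin{equation}\label{eq:U}
 NU_t(\alpha)=NV_t(\rho)+\tfrac12\textstyle\sum_jh_js_j^2+O(\beta|s|^2).
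\end{equation}
By the symmetry of $F_2$, both $K$ and its gradient vanish whenever
$\alpha=\alpha'$. Expanding in $\alpha'$ about $\alpha$ shows that $K$ differs from
its quadratic part by $O(\beta|\alpha-\alpha'|^2)$. Moreover, \eqref{eq:center}
gives $\sqrt N(y-y')=s-s'+O(\beta|u-u'|)$. Consequently,
\[
 \tfrac N2[U_t(\alpha)+U_t(\alpha')]+NK(\alpha,\alpha')
 =\tfrac N2[V_t(\rho)+V_t(\rho')]+Q(z,z')+O(\beta\omega).
\]
Multiply $T$ by a suitable constant times $e^{NV_t^*}$, and $b$ by
$e^{NV_t^*/2}$. Then
\[
 \frac{T(\alpha,\alpha')}{\nu E(\rho)E(\rho')}
 =\Gamma(z,z')\,e^{O(\beta\omega)}\bigl(1+O(\beta+N^{-1/2})\bigr).
\]
For small $\eta$ and $|t|$, the error $O(\beta\omega)$ is at most $Q/2$ in absolute
value. The difference from $\Gamma$ is then at most
$C(\beta+N^{-1/2})(1+\omega)e^{-Q/2}$. By~\eqref{eq:center},
\[
 \beta\le C\bigl(\min\{|\rho|,|\rho'|\}+|t|+\sqrt{\omega/N}\bigr).
\]
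Since $|t|,N^{-1/2}\le\sigma$, this proves~\eqref{eq:kernel} at the coordinates
of the types. Moving inside the cells changes $\Gamma$ by
$O(N^{-1/2}e^{-c\omega})$ and $\sqrt\omega$ by $O(N^{-1/2})$, so the bound holds
throughout the cells. Equations~\eqref{eq:local} and~\eqref{eq:U}
give~\eqref{eq:b}.

\emph{Other types.}
The method of types gives $\pi(\alpha)\ge N^{-C}e^{-NF_1(\alpha)}$,
$p(\alpha,\alpha')\le N^Ce^{-NF_2(\alpha,\alpha')}$, and
$q(\alpha)\le N^Ce^{-NF_2(\alpha,\alpha)/2}$ for all types. Before rescaling, it
follows that
\begin{align*}
 T(\alpha,\alpha')&\le N^C\exp\left\{2N|t|-N\Delta(\alpha,\alpha')
 -\tfrac{N(d-2)}4[\Delta(\alpha,\alpha)+\Delta(\alpha',\alpha')]\right\},\\
 b(\alpha)&\le N^C\exp\left\{N|t|-\tfrac{Nd}4\Delta(\alpha,\alpha)\right\}.
\end{align*}
Lemma~\ref{lem:entropy} and lower semicontinuity give $\Delta\ge c$ outside
$\cU\times\cU$. By Lemma~\ref{lem:quartic}, $V_t^*=O(|t|)$, so rescaling costs
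$e^{O(1+N|t|)}$. The last claim follows for small $|t|$ and large $N$.
\end{proof}

From now on $T,b$ are rescaled as in Lemma~\ref{lem:kernel}. This does not affect
Lemma~\ref{lem:exact}.

\subsection{Norm estimates}

Put $W=\sigma^{-1/2}$. The definition of $\sigma$ gives $N\sigma^3\ge1$, and hence
$W/\sqrt N\le\sigma$.

\begin{lemma}\label{lem:profile}
The function $E$ has the following properties on $[-\eta,\eta]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For each fixed $A>0$, we have $E(\rho)^2(1+A|\rho|)\le1+C_A\sigma$.
\item There is $u_*$ such that $|\sqrt N\rho-u_*|\le2W$ implies
$|\rho|\le C\sigma$ and $E(\rho)\ge1-C\sigma$.
\item There is $c_*\in(0,1]$ such that $E(\rho)^2\le e^{-cNt^2}$ whenever $t>0$
and $|\rho|\le c_*\sqrt t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:quartic} gives
\begin{equation}\label{eq:Vlower}
 V_t(\rho)-V_t(0)\ge\tfrac12a_2\rho^4-2a_1|t|\rho^2.
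\end{equation}
Suppose $|\rho|\ge A'\sigma$, with $A'$ large in terms of $A$ and $d$. Then
\[
 N(V_t(\rho)-V_t^*)\ge\tfrac14a_2N\rho^4\ge\tfrac14a_2A'^3|\rho|\ge A|\rho|,
\]
so the product in~(i) is at most one. For $|\rho|\le A'\sigma$, use $E\le1$.

For~(ii), let $\rho_*$ minimize $V_t$ and put $u_*=\sqrt N\rho_*$.
By~\eqref{eq:Vlower}, $|\rho_*|\le C\sqrt{|t|}$. So $\rho_*$ is interior and
$V_t'(\rho_*)=0$. The function $V_t''$ is analytic, even in $\rho$, and zero at
$(\rho,t)=(0,0)$. Hence $|V_t''(\rho)|\le C(|t|+\rho^2)$. On the stated interval,
$|\rho|\le C\sigma$ and $N(V_t(\rho)-V_t^*)\le C\sigma^2W^2=C\sigma$.

For~(iii), evaluation at $\rho^2=a_1t/(2a_2)$ gives $V_t^*\le V_t(0)-ct^2$. On
the other hand, \eqref{eq:Vlower} gives $V_t(\rho)\ge V_t(0)-2a_1c_*^2t^2$ for
$|\rho|\le c_*\sqrt t$. Choose $c_*$ small.
\end{proof}

For $\theta\in\mathbb R$, put
$T_\theta(\alpha,\alpha')=T(\alpha,\alpha')e^{\theta(u'-u)}$. For $t>0$, let $\Pi$
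be the coordinate projection onto the types with $|\rho|\le c_*\sqrt t$. All norms
below are Euclidean norms or the corresponding operator norms.

\begin{lemma}[Upper bounds]\label{lem:norm}
For every real $\theta$, we have $\|T_\theta\|\le e^{C(\sigma+\theta^2)}$. If
$t>0$, then $\|\Pi T\Pi\|\le e^{C\sigma-cNt^2}$.
\end{lemma}

\begin{proof}
Since $|u|\le\sqrt N$, the entries of $T_\theta$ outside $\cU\times\cU$ are at most
$e^{-cN+2|\theta|\sqrt N}\le e^{-cN/2+C\theta^2}$. There are polynomially many of
them, so they form a matrix of norm at most $\sigma e^{-cN/4+C\theta^2}$.

Let $f,g\ge0$ be supported on $\cU$, and view them as functions on the cells.
Moving inside the cells changes $\theta(u'-u)$ by at most
$2|\theta|/\sqrt N\le\theta^2+\sigma$. By~\eqref{eq:Gamma}, the Schur test with
the weight $\phi(s)$ bounds the norm of the kernel
$\Gamma(z,z')e^{\theta(u'-u)}$ by $e^{\theta^2/(2k_0)}$. The kernel
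$e^{-c\omega+\theta(u'-u)}$ has row and column integrals at most
$Ce^{C\theta^2}$, which also bounds its norm. In~\eqref{eq:kernel}, bound
$\sigma+\min\{|\rho|,|\rho'|\}$ by $\sqrt{(\sigma+|\rho|)(\sigma+|\rho'|)}$. We get
\begin{align*}
 \langle f,T_\theta g\rangle
 &\le e^{C(\sigma+\theta^2)}\left(\|Ef\|\,\|Eg\|
 +C\|E\sqrt{\sigma+|\rho|}\,f\|\,\|E\sqrt{\sigma+|\rho|}\,g\|\right)\\
 &\le e^{C(\sigma+\theta^2)}\|\widetilde Ef\|\,\|\widetilde Eg\|,
 \qquad\text{where }\widetilde E^2=E^2(1+C\sigma+C|\rho|).
\end{align*}
The second line is Cauchy--Schwarz in $\mathbb R^2$.
Lemma~\ref{lem:profile}(i) gives $\widetilde E^2\le1+C\sigma$ on $\cU$. Part~(iii)
gives $\widetilde E^2\le(1+C\sigma)e^{-cNt^2}$ when $|\rho|\le c_*\sqrt t$. Adding
the contribution from outside $\cU\times\cU$ proves both bounds.
\end{proof}

\begin{lemma}[A test vector]\label{lem:test}
Let $b'$ be the restriction of $b$ to the types in $\cU$ with $|u-u_*|\le2W$.
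Then $\|b'\|^2\le CW$, and there is a vector $f\ge0$ such that
\[
 \|f\|\le1,\qquad\langle f,Tf\rangle\ge1-C\sigma,\qquad
 \langle b',f\rangle\ge c\sqrt W .
\]
\end{lemma}

\begin{proof}
The bound on $\|b'\|$ follows from~\eqref{eq:b}. Let $\chi$ be the tent function
on $[u_*-W,u_*+W]$ with unit $L^2$ norm. Then $\|\chi'\|^2=3/W^2=3\sigma$ and
$\int\chi\ge\sqrt W$. Put $\varphi(u,s)=\chi(u)\phi(s)$. If $G_0$ is a centered
normal variable of variance $1/k_0$, then~\eqref{eq:Gamma} gives
\[
 \langle\varphi,\Gamma\varphi\rangle
 =1-\tfrac12\E\|\chi-\chi(\cdot+G_0)\|^2\ge1-\frac{3\sigma}{2k_0}.
\]
For $\alpha\in\cU$, let $f(\alpha)$ be $\nu^{-1/2}$ times the integral of
$\varphi$ over the cell of $\alpha$. Put $f=0$ elsewhere. Cauchy--Schwarz gives
$\|f\|\le1$.

The support of $\chi$ lies in $|u|\le C\sigma\sqrt N$. So the part of $\varphi$
outside the cells has $|s|\ge c\sqrt N$, and its norm is at most $e^{-cN}$. Every
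cell meeting the support of $\varphi$ has $E\ge1-C\sigma$ and $|\rho|\le C\sigma$,
by Lemma~\ref{lem:profile}(ii). Integrating~\eqref{eq:kernel} against
$\varphi(z)\varphi(z')$ gives $\langle f,Tf\rangle\ge1-C\sigma$. Integrating the
lower bound in~\eqref{eq:b} against $\varphi$ gives
$\langle b',f\rangle\ge c\int\chi$.
\end{proof}

\section{Persistence of the sign}\label{sec:sign}

By Lemma~\ref{lem:exact}, $\PP(M_0M_L\le0)=\mathcal Z_{\rm bad}/\mathcal Z$, where
\[
 \mathcal Z=\langle b,T^Lb\rangle,\qquad
 \mathcal Z_{\rm bad}=\sum_{\alpha,\alpha':\,uu'\le0}b(\alpha)T^L(\alpha,\alpha')b(\alpha').
\]
In the critical window we show that $\mathcal Z$ is at least of order $W$,
whereas $\mathcal Z_{\rm bad}$ is at most of order $\sqrt L$.

\begin{proof}[Proof of Proposition~\ref{prop:window}]
\emph{The total weight.}
Let $\ell=L/2$, which is even, and take $f,b'$ from Lemma~\ref{lem:test}. Jensen's
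inequality for the spectral measure of $f$, together with $\|f\|\le1$, gives
$\langle f,T^\ell f\rangle\ge\langle f,Tf\rangle^\ell\ge1-C\sigma\ell$. By
Lemma~\ref{lem:norm} and $\sigma L\le c$,
\[
 \|T^\ell f-f\|^2\le e^{2C\sigma\ell}+1-2(1-C\sigma\ell)\le C'\sigma L.
\]
Hence
$\langle b',T^\ell f\rangle\ge c\sqrt W-C\sqrt{W\sigma L}\ge c\sqrt W/2$, once the
constant bounding $\sigma L$ is small enough. Since $b\ge b'\ge0$,
\[
 \mathcal Z\ge\|T^\ell b'\|^2\ge\langle b',T^\ell f\rangle^2\ge cW.
\]

\emph{The weight of a sign change.}
Put $\theta=L^{-1/2}$ and $b_\theta(\alpha)=b(\alpha)e^{-\theta|u|}$.
Lemma~\ref{lem:kernel} gives $\|b_\theta\|^2\le C/\theta$. If $u\le0\le u'$, then
$u'-u=|u|+|u'|$, and so
\[
 b(\alpha)T^L(\alpha,\alpha')b(\alpha')
 =b_\theta(\alpha)T_\theta^L(\alpha,\alpha')b_\theta(\alpha').
\]
The case $u'\le0\le u$ is symmetric. By Lemma~\ref{lem:norm},
\[
 \mathcal Z_{\rm bad}\le2\|b_\theta\|^2\|T_\theta\|^L
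 \le C\sqrt L\,e^{C(\sigma L+1)}\le C'\sqrt L.
\]
Dividing gives $\mathcal Z_{\rm bad}/\mathcal Z\le C\sqrt L/W=C\sqrt{\sigma L}$.
\end{proof}

Above the window the tube is much longer than $1/\sigma$, and errors of size
$\sigma$ per layer are no longer affordable. We use Lemma~\ref{lem:norm} only near
a sign change. Elsewhere we keep the exact norm $\Lambda=\|T\|$, which cancels.

\begin{proof}[Proof of Proposition~\ref{prop:wall}]
\emph{The total weight.}
Lemma~\ref{lem:test} gives $\Lambda\ge1-C\sigma\ge1/2$. Let $\psi\ge0$ be a unit
eigenvector for $\Lambda$, and let $\alpha$ maximize $\psi$. Then
$\psi(\alpha)^2\ge(N+1)^{-3}$, and the eigenvalue equation gives
$\sum_{\alpha'}T(\alpha,\alpha')\ge1/2$. By Lemma~\ref{lem:kernel}, this forces
$\alpha\in\cU$ and $E(\rho)e^{-c|s|^2}\ge c$. Thus $E(\rho)\ge c$ and $|s|\le C$,
and~\eqref{eq:b} gives $b(\alpha)^2\ge cN^{-3/2}$. As $L$ is even,
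\begin{equation}\label{eq:Zlower}
 \mathcal Z\ge\Lambda^L\langle b,\psi\rangle^2\ge cN^{-9/2}\Lambda^L.
\end{equation}
Lemma~\ref{lem:kernel} also gives $\|b\|^2\le C\sqrt N$.

\emph{Slow and fast crossings.}
Put $\ell=\lceil t^{-1/2}\rceil$ and $h=c_*\sqrt{Nt}$. The assumption
$Nt^{3/2}\ge1$ gives $\sigma\le2\sqrt t$. Hence $\sigma\ell\le4$, and
$\Lambda^{-j}\le C$ for $0\le j\le\ell$.

Let $u_i=M_i/\sqrt N$. If $u_0u_L\le0$, then $u_iu_{i+1}\le0$ for some $i$. Choose
$\ell+1$ consecutive layers containing $i$ and $i+1$. At least one of the
following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item All these layers have $|u_j|\le h$.
\item Two of these layers $j<k$ have $|u_k-u_j|>h$.
\end{enumerate}
Indeed, a layer with $|u_j|>h$ differs by more than $h$ from layer $i$ or from
layer $i+1$.

For a fixed interval of layers, Lemma~\ref{lem:norm} bounds the weight of~(a) by
\[
 \|b\|^2\Lambda^{L-\ell}\|\Pi T\Pi\|^\ell\le C\|b\|^2\Lambda^Le^{-cNt^{3/2}}.
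\]
For fixed $j<k\le j+\ell$, a fixed sign, and $\theta>0$, the weight of
$\pm(u_k-u_j)>h$ is at most
\[
 e^{-\theta h}\langle b,T^jT_{\pm\theta}^{k-j}T^{L-k}b\rangle
 \le C\|b\|^2\Lambda^Le^{-\theta h+C\ell\theta^2}.
\]
With $\theta=h/(2C\ell)$, the exponent is $-h^2/(4C\ell)\le-cNt^{3/2}$. Summing over
the $O(L^2)$ choices gives
$\mathcal Z_{\rm bad}\le CL^2\sqrt N\Lambda^Le^{-cNt^{3/2}}$. Now divide
by~\eqref{eq:Zlower}.
\end{proof}

\section{Two-point decay on arbitrary graphs}\label{sec:twopoint}

We prove Lemma~\ref{lem:twopoint}. Vertices in different components are
independent, so assume that $H$ is connected. Put $r=\dist_H(o,v)$. Let $S_\ell$
count the self-avoiding walks of length $\ell$ from $o$ to $v$.

The first step is the squared-weight argument of~\cite{LLY13,SSSY17,JLY}. We
include it to record the dependence on negative $\delta$.

\begin{lemma}\label{lem:paths}
With $\kappa=1+\delta_+-\delta_-/5$,
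\[
 |\Cov(X_o,X_v)|\le C\sum_{1\le\ell<m}\bigl(\kappa^\ell S_\ell/D^\ell\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Use the tree of Lemma~\ref{lem:saw}. At a nonroot node $w$, put $a=\sum_ix_i$ and
$P=\prod_i(1-x_i)$, over its children. Padding with zeros and applying AM--GM
gives $P\le(1-a/D)^D$. The function $\lc(1-a/D)^D(Da-1)$ on $[0,D]$ is largest at
$a=1$, where it equals one. Hence $\lc P(Da-1)\le1$, that is,
$a\,\lc P/(1+\lc P)\le1/D$. Since $\lc\le4$,
\[
 x_w=\frac{\lambda P}{1+\lambda P}
 =\left(1+\frac{\delta}{1+\lambda P}\right)\frac{\lc P}{1+\lc P}
 \le\kappa\frac{\lc P}{1+\lc P}.
\]
It follows that
\begin{equation}\label{eq:square}
 \sum_{i\text{ child of }w}x_wx_i\le\kappa/D.
\end{equation}

The derivative of the log odds of $o$ with respect to the log fugacity of $v$ is
$\Cov(X_o,X_v)/\operatorname{Var}(X_o)$. By the recursion, it also equals the sum
of $(-1)^\ell x_{w_1}\cdots x_{w_\ell}$ over the paths $w_0,\ldots,w_\ell$ from the
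root to nodes with endpoint $v$. There are at most $S_\ell$ such paths of length
$\ell$. The square of each term is at most
$\prod_{i=1}^{\ell-1}x_{w_i}x_{w_{i+1}}$. By~\eqref{eq:square}, the squares at
length $\ell$ sum to at most $d(\kappa/D)^{\ell-1}$. Cauchy--Schwarz and
$\kappa\ge4/5$ complete the proof.
\end{proof}

\begin{lemma}\label{lem:walks}
There is $c_0\in(0,1/4]$ such that, for $\ell\ge1$ and $0<\gamma\le1$,
\[
 S_\ell/D^\ell\le Ce^{-4c_0\ell/\sqrt m},\qquad
 S_\ell/D^\ell\le8\gamma^{-1}e^{\gamma\ell-\sqrt\gamma\,r/4}.
\]
\end{lemma}

\begin{proof}
Take two copies of $H$ and join each vertex of degree less than $d$ to its twin.
Repeating this at most $d$ times embeds $H$ in a simple $d$-regular graph with at
most $2^dm$ vertices. By Lemma~\ref{lem:birthday}, with
$k=\lceil C\sqrt m\rceil$, each directed edge has at most $D^k/2$ self-avoiding
extensions by $k$ steps. Therefore
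$S_\ell\le dD^{\ell-1}2^{-\lfloor(\ell-1)/k\rfloor}$, which gives the first bound.

For the second, let the matrix $\mathsf A_\ell$ count non-backtracking walks of
length $\ell$ in $H$. Let $\mathsf A=\mathsf A_1$, and let $\mathsf D$ be the
diagonal matrix of degrees $d_i$. We have $\mathsf A_2=\mathsf A^2-\mathsf D$ and
$\mathsf A_{\ell+1}=\mathsf A\mathsf A_\ell-(\mathsf D-\mathsf I)\mathsf A_{\ell-1}$
for $\ell\ge2$. At $z=e^{-\gamma}/D$ these give the standard identity
\[
 \sum_{\ell\ge0}z^\ell\mathsf A_\ell=(1-z^2)\mathsf M^{-1},\qquad
 \mathsf M=\mathsf I-z\mathsf A+z^2(\mathsf D-\mathsf I).
\]
Put $\theta=\sqrt\gamma/4$, and let $\Phi$ be diagonal with entries
$\dist(i,v)$. Set $\mathsf M_\theta=e^{\theta\Phi}\mathsf Me^{-\theta\Phi}$. The
entries of $\Phi$ at adjacent vertices differ by at most one. So every real vector
$x$ satisfies
\begin{align*}
 \langle x,\mathsf M_\theta x\rangle
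 &\ge\sum_ix_i^2\bigl[1-z^2-d_iz(\cosh\theta-z)\bigr]\\
 &\ge\bigl[(1-z)(1-Dz)-dz(\cosh\theta-1)\bigr]\|x\|^2
 \ge\frac\gamma8\|x\|^2 .
\end{align*}
The last step uses $z\le1/2$, $1-Dz\ge\gamma/2$, $dz\le3/2$, and
$\cosh\theta-1\le\theta^2$. Hence $\|\mathsf M_\theta^{-1}\|\le8/\gamma$, and
\[
 z^\ell S_\ell\le\mathsf M^{-1}(o,v)
 =e^{-\theta r}\mathsf M_\theta^{-1}(o,v)\le8\gamma^{-1}e^{-\theta r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
The stated $\gamma$ is at most one. Take the geometric mean of the bounds in
Lemma~\ref{lem:walks}. Since $\delta_+\le c_0/\sqrt m$, we have
\[
 \log\kappa-\frac{2c_0}{\sqrt m}+\frac\gamma2\le\delta_+-\frac{c_0}{\sqrt m}\le0.
\]
Thus $\kappa^\ell S_\ell/D^\ell\le C\gamma^{-1/2}e^{-\sqrt\gamma\,r/8}$ for all
$\ell$. The sum in Lemma~\ref{lem:paths} has fewer than $m$ terms, and
$\gamma^{-1/4}\le Cm$.
\end{proof}

\section{Consequences for local algorithms}\label{sec:consequences}

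Fix the tube from Theorem~\ref{thm:example} with $\eps=1/100$, and let $A,B$ be
its end layers. Its length $L\ge c\,\uxi$ exceeds any given constant once
$\delta_0$ is small and $n_0$ is large. A bar denotes the image under the swap.

\begin{lemma}\label{lem:product}
The law of $(X_A,X_B)$ has TV distance greater than $0.3$ from every product law.
\end{lemma}

\begin{proof}
Suppose a product law is within $0.3$. Let $p_{++},p_{+-},p_{-+},p_{--}$ be its
probabilities for the strict signs of $(M_0,M_L)$. Then
$p_{++},p_{--}\ge0.195$ and $p_{+-}+p_{-+}\le0.31$. This contradicts
$p_{++}p_{--}=p_{+-}p_{-+}\le0.155^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Lower bounds.}
After fewer than $L/2$ rounds, the outputs on $A$ and on $B$ use disjoint sets of
private random bits. They are independent even if the graph is known, and
Lemma~\ref{lem:product} applies.

For shared randomness, note that $\mu(M_0>0\mid M_L>0)\ge0.99$. So some
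configuration $J$ on $B$ has $\mu(M_0>0\mid J)\ge0.99$, and by symmetry
$\mu(M_0<0\mid\bar J)\ge0.99$. Form one graph by isolating the vertices of $B$ and
the neighbors of $J$. Form another in the same way from $\bar J$. Their hard-core
laws on $A$ are these two conditional laws, at TV distance at least $0.98$. The
two graphs look identical within distance $L-3$ of $A$. An algorithm using at
most $L-3$ rounds therefore has error greater than $1/10$ on one of them.

\emph{Upper bound.}
Apply Theorem~\ref{thm:decay} to the event that $v$ is occupied and the event that
all vertices farther than $C\xi\log(n/\eps)$ from $v$ are vacant. It shows that the
occupation probability of $v$ agrees, up to a factor $e^{\pm\eps}$, with its value
in the ball of that radius. The same holds after every pinning. Conditional
marginals can thus be computed to error $\eps$ in
$\tau(n,\eps)=O(\xi\log(n/\eps))$ rounds.

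By~\cite[Theorem~3.2]{FY18}, such an algorithm gives a sampler using
$O(\tau(n,\eps/n)\log^2n)$ rounds. It fails with probability $O(1/n)$ and has TV
error at most $\eps$ conditional on success. Take $\eps=1/20$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chains}]
Here $L\ge cn^{1/4}$. Start from a fixed state, and run the chain until time
$\tau$ with an independent rate-one Poisson clock at each vertex. Compare it with
the run that ignores all clocks farther than $L/3$ from $A$.

The two runs can differ on $A$ only if a disagreement travels there through a
sequence of updates, with consecutive centers at distance at most $2k$. Such a
sequence contains at least $j=\lfloor L/(6k)\rfloor$ updates. The expected number
of time-ordered sequences of $j$ updates with this property is at most
$n(C_k\tau)^j/j!$. For $\tau=c_kL$ with $c_k$ small, this is at most
$ne^{-j}=o(1)$. The same argument applies to $B$. The two restricted runs are
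independent, so the occupations on $A\cup B$ are within $o(1)$ of a product law.

If $t_{\rm mix}(1/4)\le n\tau/2$, then at least $t_{\rm mix}(1/4)$ steps occur with
probability $1-o(1)$. The occupation law is then within $1/4+o(1)$ of $\mu$,
contradicting Lemma~\ref{lem:product}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:counting}]
(i) We have $\mu(M_0>0,M_L>0)\ge10\,\mu(M_0>0,M_L<0)$. Hence some independent sets
$I\subseteq A$ and $J\subseteq B$ satisfy $\mu(I,J)\ge10\,\mu(I,\bar J)$. Let $G$ and
$G'$ be the induced subgraphs of the tube left by these two pinnings. Since
$|J|=|\bar J|$, we get $Z_G(\lambda)\ge10Z_{G'}(\lambda)$.

The identity is an isomorphism between their restrictions to layers
$1,\ldots,L-2$. The swap is an isomorphism between their restrictions to layers
$2,\ldots,L-1$. Match vertices by the identity in layers below $L/2$, and by the
swap in the others. This shows $r$-equivalence for $r=L/2-2$.

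A connected induced subgraph on at most $r$ vertices cannot meet both layer $1$ and
layer $L-1$. Map it by the swap if it meets layer $L-1$, and by the identity
otherwise. So $G$ and $G'$ have equally many such subgraphs of each isomorphism
type. By the cluster expansion, these counts determine the Taylor coefficients of
$\log Z$ at zero up to order $r$; see~\cite{PR17}. They therefore determine those
of $Z$.

(ii) Let $p_v(\lambda')$ be the occupation probability of $v$ at fugacity
$\lambda'$. Then
\[
 \log Z_G(\lambda)=\int_0^\lambda\sum_vp_v(\lambda')\,\frac{d\lambda'}{\lambda'}.
\]
Since $\xi$ is nondecreasing in $\delta$, Theorem~\ref{thm:decay} applies at every
$\lambda'\le\lambda$ with $\eps=n^{-4}$ and radius $r$. Each $p_v(\lambda')$ agrees
with its value in the ball of radius $r$ up to a factor $e^{\pm\eps}$. Thus
$\log Z_G(\lambda)$ and $\log Z_{G'}(\lambda)$ agree up to a factor $e^{\pm2\eps}$.
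Both are at most $2n$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:log}]
Let $A,B$ be sets in any $n$-vertex graph, with
$\dist(A,B)\ge r=\lceil4n\log(1+\lambda)/\log n\rceil$. At least $r/2-1$ of the
spheres about $A$ with radii $1,\ldots,r-1$ have at most $2n/r$ vertices. The
configurations on $A$, on these spheres in order, and on $B$ form a Markov chain.
Given its predecessor, each such sphere is entirely vacant with probability at
least $(1+\lambda)^{-2n/r}\ge n^{-1/2}$. Couple two copies of the chain on this
event. Any two conditional laws of $X_B$ given $X_A$ are then within TV distance
$(1-n^{-1/2})^{r/2-1}=o(1)$. By Lemma~\ref{lem:product}, the sets in
Theorem~\ref{thm:example} with $\eps\le1/100$ must be closer than $r$.
\end{proof}

\section{Further questions}

\head{Logarithmic factors.}
At criticality, the largest distance at which two regions can be strongly
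dependent lies between $cn^{1/4}$ and $Cn^{1/4}\log n$. Is the lower bound the true
order? Is $R_d(n,0)=O(n^{1/4})$?

\head{Growing degree.}
Our constants depend on $d$. The upper bounds of~\cite{JLY} suggest replacing $n$
by $n/d$ in~\eqref{eq:xi}. Do both theorems hold in that form, with absolute
constants?

\head{Accelerated local chains.}
For $k$-local chains at criticality we prove $\Omega(n^{5/4})$ steps, whereas
Glauber dynamics needs $\Omega(n^{3/2})$~\cite{JLY}. The sampler in
Theorem~\ref{thm:local} uses unrestricted local computation and does not settle
this gap. Can a nonreversible local chain with bounded memory mix in
$n^{5/4+o(1)}$ steps?

\begin{thebibliography}{LWYZ26}
\small

\bibitem[BGJ$^+$26]{BGJ}
F.~Bencs, L.~A. Goldberg, M.~Jenssen, M.~Jerrum, G.~Pete, G.~Regts, and Y.~Yin.
On the self-intersection time of non-backtracking random walks. arXiv:2608.09729.

\bibitem[Br\'e82]{Bre82}
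E.~Br\'ezin. An investigation of finite size scaling. \emph{J. Physique} 43, 1982.

\bibitem[BZ85]{BZ85}
E.~Br\'ezin and J.~Zinn-Justin. Finite size effects in phase transitions.
\emph{Nuclear Phys. B} 257, 1985.

\bibitem[Car85]{Car85}
T.~K. Carne. A transmutation formula for Markov chains.
\emph{Bull. Sci. Math.} 109, 1985.

\bibitem[CCYZ25]{CCYZ}
X.~Chen, Z.~Chen, Y.~Yin, and X.~Zhang. Rapid mixing at the uniqueness threshold.
arXiv:2411.03413.

\bibitem[CT73]{CT73}
J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for
multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.

\bibitem[Doz26]{Doz}
B.~Dozier. The birthday paradox for non-backtracking walks on regular graphs.
arXiv:2608.26321.

\bibitem[FSY17]{FSY}
W.~Feng, Y.~Sun, and Y.~Yin. What can be sampled locally? \emph{PODC}, 2017.
arXiv:1702.00142.

\bibitem[FY18]{FY18}
W.~Feng and Y.~Yin. On local distributed sampling and counting. \emph{PODC}, 2018.
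arXiv:1802.06686.

\bibitem[G\v SV16]{GSV16}
A.~Galanis, D.~\v Stefankovi\v c, and E.~Vigoda. Inapproximability of the partition
function for the antiferromagnetic Ising and hard-core models.
\emph{Combin. Probab. Comput.} 25, 2016.

\bibitem[GH16]{GH16}
D.~Gosset and Y.~Huang. Correlation length versus gap in frustration-free systems.
\emph{Phys. Rev. Lett.} 116, 2016.

\bibitem[GJL19]{GJL}
H.~Guo, M.~Jerrum, and J.~Liu. Uniform sampling through the Lov\'asz local lemma.
\emph{J. ACM} 66, 2019. arXiv:1611.01647.

\bibitem[JLY26]{JLY}
Z.~Ju, J.~Liu, and Y.~Yin. Fine-grained complexity across the computational phase
transition. arXiv:2611.02702.

\bibitem[LLY13]{LLY13}
L.~Li, P.~Lu, and Y.~Yin. Correlation decay up to uniqueness in spin systems.
\emph{SODA}, 2013.

\bibitem[LWYZ26]{LWYZ}
H.~Liu, C.~Wang, Y.~Yin, and C.~Zhou. Exact local sampling from coupling
independence. arXiv:2612.31093.

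\bibitem[PR17]{PR17}
V.~Patel and G.~Regts. Deterministic polynomial-time approximation algorithms for
partition functions and graph polynomials. \emph{SIAM J. Comput.} 46, 2017.

\bibitem[SS\v SY17]{SSSY17}
A.~Sinclair, P.~Srivastava, D.~\v Stefankovi\v c, and Y.~Yin. Spatial mixing and the
connective constant: optimal bounds. \emph{Probab. Theory Related Fields} 168, 2017.

\bibitem[Sly10]{Sly10}
A.~Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.

\bibitem[SS14]{SS14}
A.~Sly and N.~Sun. Counting in two-spin models on $d$-regular graphs.
\emph{Ann. Probab.} 42, 2014.

\bibitem[Wei06]{Wei06}
D.~Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.

\end{thebibliography}
\end{document}
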